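# A Short Convergence Proof for Primal-Dual OPF with Inexact Gradient Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for optimal power flow (OPF) in large networks rely on approximate voltage gradients. Liang, Zhou, and Zhao bounded the asymptotic distance from the iterates of such an algorithm to a Karush–Kuhn–Tucker (KKT) point. We give a short proof of their bound. The bias is removed by the triangle inequality before anything is squared, and the remaining square has three terms, one for each summand of the squared contraction factor. The resulting radius is smaller by a factor of at least $\sqrt2$ and cannot be reduced by any further constant factor. The original statement is not true as printed: its equality must be an inequality, its contraction factor needs absolute values and matrix norms, and the iterates must stay in the ball on which its constants are defined. We prove the statement with these corrections and justify them by two-bus counterexamples.

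## Nomenclature

| Symbol | Meaning |
|---|---|
| $u,\ \mu,\ z=(u,\mu)$ | Power injections, dual variables, and primal-dual pair. |
| $v(u)$ | Squared voltage magnitudes at all buses and phases. |
| $J(u),\ \widetilde J(u)$ | Jacobian of $v$ and its approximation. |
| $\sigma,\ \nu\sigma,\ \epsilon$ | Primal step size, dual step size, and regularization factor. |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector or spectral norm of a matrix. |
| $[\cdot]_{\mathcal Y},\ [\cdot]_+$ | Projections onto $\mathcal Y$ and the nonnegative orthant. |

## I. Introduction

Optimal power flow (OPF) selects the cheapest power injections that keep a network within its voltage limits. In a large three-phase network, exact voltage gradients are expensive, so scalable algorithms approximate them. One then needs to know how far the approximation can move the iterates from an optimal point.

For convex models, regularized primal-dual methods with inexact information were analyzed in [3], [4]. The effect of an approximate Jacobian on a projected gradient method was bounded in [5], and continuous-time primal-dual dynamics with disturbances were treated in [6]. For nonconvex problems with exact gradients, Tang, Dall'Anese, Bernstein, and Low [2, Lemma 3.3, Theorem 3.2] showed that the primal-dual step contracts toward a KKT point up to an additive error. That error carries a factor between $1$ and $\sqrt2$.

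Our subject is the main theorem of Liang, Zhou, and Zhao [1, Theorem 1], which adapts the analysis of [2] to inexact gradients. Its proof expands the squared distance into six groups of terms, estimates three mixed groups separately, and then reassembles a perfect square. We instead write the error before projection as

$$
\text{diagonal part}\;+\;\text{coupling part}\;-\;\text{bias}
$$

and square only the sum of the first two parts. No mixed term involving the bias arises, and no square has to be reassembled.

The weighted norm, the averaged Hessian, and the invariant-ball argument below come from [2]. The cancellation between the primal and dual coupling terms is already used in [1]. Treating an inexact step as a contraction plus a perturbation is standard in the convex setting [3], [4]. Our contributions are the following.

- We prove the bound of [1] from one decomposition and three one-line estimates, without using any result of [1] or [2].
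- The same argument reduces the radius by a factor of at least $\sqrt2$ and covers Hessians that are not multiples of the identity.
- We show, within the power flow model of [1], that the printed statement needs correction and that the new radius is asymptotically attained.

Section II sets up the problem and the algorithm. Section III states the theorem, Section IV gives the examples, and Section V concludes. The complete proof is in the Appendix and does not depend on Section IV.

## II. Model and Algorithm

### A. OPF Formulation

The OPF problem of [1] is

$$
\min_{u\in\mathcal Y} f(u)\quad\text{s.t.}\quad Av(u)-d\le0,
\qquad
A=\begin{bmatrix}-I\\ I\end{bmatrix},\quad
d=\begin{bmatrix}-\underline v\\ \overline v\end{bmatrix}.
\tag{1}
$$

Here $\mathcal Y$ is compact and convex, $f$ is strongly convex, and $v$ is determined by the nonlinear three-phase branch flow model. The signs of $A$ and $d$ are chosen to agree with the Lagrangian and the iteration in [1, (3), (4)]. The functions $f$ and $v$ are twice continuously differentiable on the sets considered below.

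The regularized Lagrangian is

$$
\mathcal L_\epsilon(u,\mu)=f(u)+\mu^\top(Av(u)-d)-\tfrac\epsilon2\|\mu\|^2 .
$$

Fix a KKT point $z^*=(u^*,\mu^*)$ of (1). For any $\sigma,\nu>0$, the KKT conditions are equivalent to

$$
u^*=\big[u^*-\sigma\nabla_u\mathcal L_\epsilon(u^*,\mu^*)\big]_{\mathcal Y},
\qquad
\mu^*=\big[\mu^*+\nu\sigma(Av(u^*)-d)\big]_+ .
\tag{2}
$$

### B. Primal-Dual Algorithm with Inexact Gradients

Starting with $u(1)\in\mathcal Y$, the algorithm of [1] iterates

$$
\begin{aligned}
u(t+1)&=\Big[u(t)-\sigma\big(\nabla f(u(t))+\widetilde J(u(t))^\top A^\top\mu(t)\big)\Big]_{\mathcal Y},\\
\mu(t+1)&=\Big[\mu(t)+\nu\sigma\big(Av(u(t))-d-\epsilon\mu(t)\big)\Big]_+ ,
\end{aligned}
\tag{3}
$$

where $\widetilde J$ is the improved gradient evaluation [1, (13)]. The only property of $\widetilde J$ that the proof needs is [1, Assumption 3].

**Assumption 1.** There is $e_1>0$ such that $\|\widetilde J(u)-J(u)\|\le e_1$ for all $u\in\mathcal Y$.

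Distances are measured in the norm $\|z\|_\nu=(\|u\|^2+\nu^{-1}\|\mu\|^2)^{1/2}$.

## III. Convergence Analysis

### A. The Original Statement

For $\delta>0$, the constants of [1] are $M_\mu=\|\mu^*\|$ and

$$
L_v=\sup_{\|\tau\|\le\delta}\|J(u^*+\tau)\|,
\qquad
M_v=\sup_{0<\|\tau\|\le\delta}\frac{\|v(u^*+\tau)-v(u^*)-J(u^*+\tau)\tau\|}{\|\tau\|^2}.
$$

We denote the averaged Hessian by

$$
H(\tau)=\int_0^1\nabla^2_{uu}\mathcal L_\epsilon(u^*+\theta\tau,\mu^*)\,d\theta
$$

and abbreviate

$$
s=\sigma\nu^{1/2},\qquad c=1-\nu\sigma\epsilon,\qquad
k=s\|A\|(L_v+e_1),\qquad m=s\|A\|(M_v\delta+e_1).
$$

In this notation, [1] sets $\Delta=\inf_{\|\tau\|\le\delta}H(\tau)$ and uses the contraction factor and radius

$$
\rho_0^2=\max\{(1-\sigma\Delta)^2,c^2\}+\big(cm+\sigma k|\Delta-\nu\epsilon|\big)+k^2,
\qquad
R_0=\frac{\sqrt2\,\sigma M_\mu(\|A\|e_1+\epsilon\nu^{1/2})}{1-\rho_0}.
\tag{4}
$$

It asserts that $\rho_0<1$ and $\|z(1)-z^*\|_\nu\le\delta$ imply $\limsup_t\|z(t)-z^*\|_\nu=R_0$. Three corrections are needed, each of which matches what the proof in [1] actually does.

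1. That proof gives only an upper bound. Equality is false (Section IV-A).
2. That proof applies $L_v$ and $M_v$ at every iterate, so it presupposes $\|u(t)-u^*\|\le\delta$ for all $t$. This does not follow from the stated hypotheses, and without it the upper bound can fail (Section IV-B).
3. That proof replaces the matrix $H(\tau)$ by $\Delta$, handles $\Delta$ as a scalar, and treats $c$ as nonnegative. We use matrix norms, as in [2], and write $|c|$. The bound can fail if $\Delta$ is simply read as the least eigenvalue, or if the sign of $c$ is kept (Section IV-C).

### B. Convergence Theorem

In accordance with the third correction, define $\rho\ge0$ by

$$
\rho^2=\sup_{\|\tau\|\le\delta}\Big\{\max\{\|I-\sigma H(\tau)\|^2,c^2\}
+\big(|c|m+\sigma k\|H(\tau)-\nu\epsilon I\|\big)+k^2\Big\}.
\tag{5}
$$

If $H\equiv\Delta I$ and $c\ge0$, as the calculation in [1] presumes, then $\rho=\rho_0$.

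**Theorem 1.** Let Assumption 1 hold, let $\sigma,\nu,\epsilon,\delta>0$ satisfy $\rho<1$, and let $\|z(1)-z^*\|_\nu\le\delta$. Put

$$
b=\sigma M_\mu\sqrt{\|A\|^2e_1^2+\nu\epsilon^2},\qquad R=\frac b{1-\rho}.
$$

If $R\le\delta$, then the iterates of (3) satisfy $\|u(t)-u^*\|\le\delta$ for all $t$. Whenever they satisfy this, whether or not $R\le\delta$, we have

$$
\|z(t)-z^*\|_\nu\le R+\rho^{\,t-1}\big(\|z(1)-z^*\|_\nu-R\big)\qquad(t\ge1),
\tag{6}
$$

and consequently

$$
\limsup_{t\to\infty}\|z(t)-z^*\|_\nu\le R\le\frac{\sigma M_\mu(\|A\|e_1+\epsilon\nu^{1/2})}{1-\rho}.
\tag{7}
$$

*Proof:* Given in the Appendix.

The last expression in (7) is the radius of [1] without its factor $\sqrt2$. When $\rho=\rho_0$, the condition $R\le\delta$ therefore holds as soon as $R_0\le\sqrt2\,\delta$. In particular, it is automatic whenever the neighborhood promised in [1] is no larger than the ball of allowed starting points.

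**Remark 1.** Theorem 1 also gives the printed radius with $\Delta$ read as the least eigenvalue, in two regimes. Let $\lambda_-$ and $\lambda_+$ be the least and greatest eigenvalues of $H(\tau)$ over $\|\tau\|\le\delta$, and set $\Delta=\lambda_-$.

- If $\lambda_-+\lambda_+\le2\nu\epsilon\le2/\sigma$, then $c\ge0$ and both matrix norms in (5) are maximized by the eigenvalue $\lambda_-$. Hence $\rho=\rho_0$.
- For any $\lambda_+$, both $\rho$ and $\rho_0$ equal $1-\gamma\sigma+O(\sigma^2)$ as $\sigma\to0$, where $\gamma=\min\{\lambda_-,\nu\epsilon\}-\frac12\nu^{1/2}\|A\|(M_v\delta+e_1)$. If $\gamma>0$, the spare factor $\sqrt2$ gives $R\le R_0$ for all sufficiently small $\sigma$.

## IV. Two-Bus Examples

Join a slack bus of voltage $1$ to a single-phase bus by a line of resistance $r$ and zero reactance. Let the injection $u=(p,q)$ range over $\mathcal Y=[-2,2]^2$. With sending-end power $S$, the branch flow model [1, (1)] reads

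$$
v=1-2r\operatorname{Re}S+r^2|S|^2,\qquad S-r|S|^2=-(p+\mathbf iq).
$$

Its high-voltage solution and the gradient evaluation [1, (13)] are

$$
v=\tfrac12+rp+\sqrt{\tfrac14+rp-r^2q^2},
\qquad
\widetilde J=(2r-2r^2\operatorname{Re}S,\ -2r^2\operatorname{Im}S)=2r\,(v-rp,\ rq).
$$

Thus $v(0)=1$ and $J(0)=(2r,0)$. As $r\to0$, uniformly on $\|u\|\le3$, we have $v=1+O(r)$ and $\nabla^2v=O(r^2)$, and both $J$ and $\widetilde J$ equal $(2r,0)+O(r^2)$. For $\delta\le3$ it follows that $L_v=O(r)$ and $M_v=O(r^2)$.

Throughout this section $r$ is small, $\sigma=\nu=1$, $\underline v=1/2$, and $\|A\|=\sqrt2$. We take $e_1=O(r^2)$ unless stated otherwise.

### A. Sharpness and Failure of Equality

Take $\overline v=\epsilon=1$, $\delta=3$, and $f=\frac12(p^2+q^2)-2rp$. Then $u^*=0$, $\mu^*=(0,1)$ is a KKT point, with $c=0$ and $H=I+O(r^2)$. Hence $\rho$ and $\rho_0$ are $O(r)$, while $R=1+O(r)$ and $R_0=\sqrt2+O(r)$.

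The dual update is $\mu(t+1)=[Av(u(t))-d]_+=O(r)$, so $\|z(t)-z^*\|_\nu\ge1-O(r)$ for $t\ge2$. Together with (7), this gives

$$
\limsup_{t\to\infty}\|z(t)-z^*\|_\nu=1+O(r).
$$

The limit superior is therefore not $R_0$, and $R$ cannot be replaced by $\eta R$ for any constant $\eta<1$.

### B. Escape from the Ball

Keep $\overline v=\epsilon=1$, but take $\delta=r/2$ and $f=\varphi(p)+\frac12q^2-2rp$. Here $\varphi$ is smooth and strongly convex, equals $p^2/2$ on $[-\delta,\delta]$, and satisfies $\varphi'(2)\le r$. Such a function is obtained by letting $\varphi''$ fall to a small positive constant just outside $[-\delta,\delta]$.

The KKT point is unchanged, and again $\rho,\rho_0=O(r)$ and $R_0=\sqrt2+O(r)$. Start at $z(1)=z^*$. For $t\ge2$ we have $\mu(t)=O(r)$, so the increment of $p$ before projection is

$$
2r-\varphi'(p(t))+O(r^2)\ge r/2 .
$$

Thus $p(t)$ reaches $2$ and stays there, and the limit superior is at least $2>R_0$.

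### C. The Contraction Factor

Take $\overline v=2$ and $\delta=3$, and start from $u(1)=(2,0)$, $\mu(1)=0$. The voltage limits are slack on $\mathcal Y$, so $\mu(t)=0$ for all $t$. In both cases below, $z^*=0$.

- Let $\epsilon=1$ and $f=\frac12(3p^2+q^2)$. Reading $\Delta$ as the least eigenvalue $1$ gives $\rho_0=O(r)$.
- Let $\epsilon=2$, $f=p^2+q^2$, and $e_1=1/(2\sqrt2)$. Then $H\equiv2I$, $c=-1$, and $k,m\to1/2$, so $\rho_0^2\to3/4$.

In each case $\rho_0<1$, $R_0=0$, and the iterates stay in the ball, yet $p(t)$ alternates between $2$ and $-2$. Definition (5) gives $\rho>1$ in both.

## V. Conclusion

Once the bias is set aside, the convergence bound for the inexact primal-dual OPF algorithm follows from expanding the square of a sum of two vectors. This proves the corrected theorem of [1] with a smaller, asymptotically attained radius and an explicit condition for staying in the local ball. The argument uses the network only through $L_v$, $M_v$, $H$, and $e_1$, so it applies to any gradient evaluation satisfying Assumption 1.

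## Appendix: Proof of Theorem 1

Write $D_t=\|z(t)-z^*\|_\nu$. Consider an iterate $(u,\mu)=z(t)$ with $\|u-u^*\|\le\delta$, and set

$$
x=u-u^*,\quad y=\nu^{-1/2}(\mu-\mu^*),\quad H=H(x),\quad K=sA\widetilde J(u),\quad g=sA\big(v(u)-v(u^*)\big).
$$

Then $D_t^2=\|x\|^2+\|y\|^2\ge2\|x\|\|y\|$. Assumption 1 and the definitions of $L_v$ and $M_v$ give

$$
\|K\|\le k,\qquad \|g\|\le k\|x\|,\qquad \|g-Kx\|\le m\|x\|.
\tag{8}
$$

Subtract the arguments of the projections in (2) from those in (3), and scale the dual component by $\nu^{-1/2}$. Since $\nabla_u\mathcal L_\epsilon(u,\mu^*)-\nabla_u\mathcal L_\epsilon(u^*,\mu^*)=Hx$, the result is

$$
\underbrace{\begin{bmatrix}(I-\sigma H)x\\ cy\end{bmatrix}}_{a}
+\underbrace{\begin{bmatrix}-K^\top y\\ g\end{bmatrix}}_{h}
-\underbrace{\begin{bmatrix}\sigma\big(\widetilde J(u)-J(u)\big)^\top A^\top\mu^*\\ s\epsilon\mu^*\end{bmatrix}}_{\xi}.
$$

Projections onto closed convex sets are nonexpansive and $\|\xi\|\le b$, so $D_{t+1}\le\|a+h\|+b$. By (8),

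$$
\begin{aligned}
\|a\|^2&\le\max\{\|I-\sigma H\|^2,c^2\}\,D_t^2,\\
2a^\top h=2y^\top\big[c(g-Kx)+\sigma K(H-\nu\epsilon I)x\big]&\le\big(|c|m+\sigma k\|H-\nu\epsilon I\|\big)\,D_t^2,\\
\|h\|^2&\le k^2D_t^2 .
\end{aligned}
$$

The three coefficients are the three summands in (5). Hence $\|a+h\|\le\rho D_t$, and

$$
D_{t+1}\le\rho D_t+b=\rho D_t+(1-\rho)R.
\tag{9}
$$

If $R\le\delta$, then (9) and induction give $\|u(t)-u^*\|\le D_t\le\delta$ for all $t$. Whenever $\|u(t)-u^*\|\le\delta$ for all $t$, iterating $D_{t+1}-R\le\rho(D_t-R)$ gives (6), and letting $t\to\infty$ gives (7). $\blacksquare$
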